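# Content Creation with Spillovers: Complexity Thresholds under Power Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When generative AI lets creators build on one another's work, the attention offered to one creator affects the effort of many. Ohayon, Taitler and Ben-Porat (2026) proposed *Provisional Allocation* mechanisms for this setting. They proved that the best such mechanism is hard to approximate under linear costs, and gave algorithms for restricted spillovers. We leave the interaction graph unrestricted and ask how the difficulty depends on the cost of effort. For graph-based spillovers and costs proportional to $x^\kappa$, with a fixed rational $\kappa>1$, we find two sharp thresholds. If $\kappa\ge4$, welfare at the greatest equilibrium is concave in the allocation on every graph, and maximizing it admits an FPTAS. If $2<\kappa<4$, there is a polynomial-factor approximation, and a constant-factor one on bounded-degree graphs, but no PTAS unless P = NP. If $\kappa\le2$, even an exponential-factor approximation is NP-hard. For Nash and egalitarian welfare, the upper threshold falls from 4 to 3. We also determine both thresholds for power means of order at most one and for nonnegative polynomial spillovers of any fixed degree.

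## 1 Introduction

Creators on online platforms increasingly work with generative tools that draw on the content of other creators. A platform that rewards one creator therefore also makes others more productive. Their additional effort helps further creators, and may eventually return to the first.

Ohayon, Taitler and Ben-Porat (2026), henceforth OTB, model this as the *Content Creation with Spillovers* game. In their Provisional Allocation (PRA) mechanisms, creator $i$ is assigned a share $p_i$ and receives attention $p_iQ_i$, where $Q_i$ is her quality. Every choice of shares has a greatest equilibrium, and the platform seeks the shares that maximize its welfare. OTB show that, with $N$ creators, this problem is hard to approximate within $N^{1-\varepsilon}$. They obtain algorithms when the spillovers are bounded, form a tree, or are random.

Their hard instances have a second special feature. Costs are linear, so each creator works at full capacity or not at all. The model allows any convex cost, and steeper costs weaken the feedback among creators. This suggests a question: can the cost of effort alone make the platform's problem tractable, whatever the network? If so, how steep must the cost be?

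### 1.1 Our Contribution

We answer the question for costs $\gamma_ix_i^\kappa/\kappa$, where $\kappa>1$ is a fixed rational and the coefficients $\gamma_i$ may differ across creators. We describe the results here for OTB's graph-based qualities $Q_i(\mathbf x)=x_i(q_i+\sum_{j\ne i}q_{ij}x_j)$.

**1) Concavity of equilibrium welfare.** Equilibrium efforts solve a nonlinear system with capacity constraints. Nevertheless, one condition on costs controls the shape of welfare on all networks.

**Theorem 1** (Informal; see Theorem 4). *If $\kappa\ge4$, social welfare at the greatest equilibrium is concave in the shares, on every weighted directed graph. If $\kappa\ge3$, the square roots of Nash and egalitarian welfare are concave.*

**2) Matching hardness.** Below these exponents, accurate optimization is intractable.

**Theorem 2** (Informal; see Theorems 5–7). *Unless P = NP, social welfare has no PTAS for $2<\kappa<4$, and Nash and egalitarian welfare have none for $2<\kappa<3$, even on bounded-degree graphs. For $1<\kappa\le2$, approximating any of the three within $2^{N^c}$ is NP-hard for every constant $c$. Under the Small-Set Expansion Hypothesis, every constant-factor approximation of social welfare on general graphs is NP-hard for $2<\kappa<4$.*

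**3) Algorithms.** None of our guarantees depends on the strength of the spillovers.

**Theorem 3** (Informal; see Theorems 8 and 9). *There is an FPTAS for social welfare if $\kappa\ge4$, and for Nash and egalitarian welfare if $\kappa\ge3$. For $2<\kappa<4$, social welfare has an $O(N^{(4-\kappa)/(\kappa-2)})$-approximation. For every $\kappa>2$, all three objectives have a constant-factor approximation on bounded-degree graphs.*

More generally, we treat polynomial qualities of degree $d$ (Definition 1) and the power mean of order $\rho\le1$. The two thresholds are then $d$ and $d+\max\{d-1,\rho d\}$. Complete proofs appear in the appendices.

### 1.2 Related Work

Our question comes from incentive design, and our methods draw on optimization with nonnegative matrices.

**Incentives under spillovers.** The closest work is OTB, from which we take the game, the mechanisms and the equilibrium selection. They also name the interaction between fairness and welfare maximization as a future direction.

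Several papers study shares of a single team output. With quadratic costs, Dasaratha, Golub and Shah (2023) show that a maximum clique is an optimal team in an unweighted network. The same phenomenon underlies our Theorem 7. Dasaratha, Golub and Shah (2024) give first-order conditions for more general technologies. Zuo (2024) proves that equilibrium output is quasiconcave in the shares for a class of strongly separable production functions, and derives convex programs. This is the nearest precedent for Theorem 4, but separability excludes general networks. Dütting et al. (2023) and Deo-Campo Vuong et al. (2024) study the complexity of team contracts with binary actions. We know of no earlier result that locates a complexity threshold in the cost exponent for these problems.

**Norms of nonnegative matrices.** The $\ell_q\to\ell_p$ norm of a nonnegative matrix can be computed efficiently when $q\ge p$ (Boyd 1974; Steinberg 2005; Bhaskara and Vijayaraghavan 2011). Raising variables to a power to expose concavity is a familiar device in such problems. We apply it to the efforts and the shares together, inside an equilibrium constraint. The range $q<p$ is connected to small-set expansion (Bhaskara and Vijayaraghavan 2011; Barak et al. 2012), and Theorem 6 uses the standard split into large and small coordinates from that area.

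## 2 Model

We use OTB's game, with polynomial qualities and power costs. The parameters $d$, $\kappa$ and $\rho$ below are constants, and the numbers describing an instance are rationals written in binary. Powers and inequalities of vectors are taken coordinatewise.

**Players, qualities and costs.** Each creator $i\in[N]$ chooses an effort $x_i\in[0,1]$.

**Definition 1.** Let $d\ge2$ be an integer and let $\kappa>1$ be rational. In a *$(d,\kappa)$-instance*,
$$Q_i(\mathbf x)=x_iY_i(\mathbf x),\qquad c_i(x_i)=\gamma_ix_i^\kappa/\kappa .$$
Here $0<\gamma_i\le\kappa$, and $Y_i$ is a polynomial in $\mathbf x_{-i}$ with nonnegative coefficients, degree at most $d-1$, and $Y_i(\mathbf 1)\le1$.

The case $d=2$ is exactly the graph-based model of OTB's Example 2. Larger $d$ allows spillovers that combine the work of several creators. All these qualities satisfy OTB's assumptions. For $\kappa<2$ the cost is only once differentiable at zero, which does not affect our arguments. We will often use the inequality
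$$Y_i(b\mathbf x)\ge b^{d-1}Y_i(\mathbf x)\qquad(0\le b\le1).\tag{1}$$
Creators $i$ and $j$ are *neighbors* in the interaction graph if $x_j$ occurs in $Y_i$ or $x_i$ occurs in $Y_j$.

**Mechanisms and utility.** A PRA mechanism is a vector in $\mathcal P=\{\mathbf p\ge0:\sum_ip_i\le1\}$, and gives creator $i$ the utility $p_iQ_i(\mathbf x)-c_i(x_i)$. Her unique best response is
$$T_i(\mathbf x)=\min\left\{1,\ \big(p_iY_i(\mathbf x)/\gamma_i\big)^{1/(\kappa-1)}\right\}.$$
The map $T$ is monotone, so it has a greatest fixed point $\overline{\mathbf x}(\mathbf p)$. This is the Pareto-dominant equilibrium selected by OTB. Write $\overline Q_i(\mathbf p)=Q_i(\overline{\mathbf x}(\mathbf p))$. These definitions make sense for every $\mathbf p\ge0$, feasible or not.

**Welfare.** Let $\mu_\rho(\mathbf v)=(\frac1n\sum_{i=1}^nv_i^\rho)^{1/\rho}$ be the power mean, extended by continuity. Thus $\mu_0$ is the geometric mean and $\mu_{-\infty}$ is the minimum. For rational $\rho\le1$ or $\rho=-\infty$, put
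$$W_\rho(\mathbf p)=\mu_\rho\big(\overline Q_1(\mathbf p),\dots,\overline Q_N(\mathbf p)\big).$$
OTB's social welfare is $SW=NW_1$. We call $W_0$ the Nash welfare and $W_{-\infty}$ the egalitarian welfare. Like $SW$, both are measured on qualities.

### 2.1 The Platform's Design Problem

The platform solves
$$OPT=\sup_{\mathbf p\in\mathcal P}W_\rho(\mathbf p).\tag{2}$$
An $\alpha$-approximation is a polynomial-time algorithm that outputs a rational $\mathbf p\in\mathcal P$ with $W_\rho(\mathbf p)\ge OPT/\alpha$. Throughout the paper,
$$m=\max\{d-1,\rho d\},\qquad \kappa^\star=d+m,\qquad s=\frac d{\kappa-d}\quad(\text{when }\kappa>d).$$

## 3 Provisional Allocation under Power Costs

We first describe how the equilibrium depends on the shares, and then show when Problem (2) is hard.

### 3.1 Game-Theoretic Properties

It is convenient to replace the equilibrium equations by inequalities.

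**Definition 2.** Shares $\mathbf p\ge0$ *sustain* a profile $\mathbf x\in[0,1]^N$ if
$$\gamma_ix_i^{\kappa-1}\le p_iY_i(\mathbf x)\qquad\text{for every }i.\tag{3}$$

Condition (3) says that $\mathbf x\le T(\mathbf x)$. By Tarski's (1955) theorem, the greatest fixed point of $T$ dominates every such profile. This gives the following.

**Observation 1.** *The profile $\overline{\mathbf x}(\mathbf p)$ is the greatest profile sustained by $\mathbf p$. In particular, it is nondecreasing in $\mathbf p$.*

If $\kappa>d$ and $\mathbf p$ sustains $\mathbf x$, then (1) shows that $a\mathbf p$ sustains $a^{1/(\kappa-d)}\mathbf x$ for $0\le a\le1$. Applying (1) again yields a scaling bound.

**Observation 2.** *If $\kappa>d$ and $0\le a\le1$, then $\overline Q_i(a\mathbf p)\ge a^s\,\overline Q_i(\mathbf p)$ for every $i$.*

In the same range, the equilibrium can be computed efficiently.

**Lemma 1.** *Let $\kappa>d$. Given an instance and rational $\mathbf p\ge0$ of total encoding length $n$, each $\overline Q_i(\mathbf p)$ can be computed within a factor $1+\eta$ in time $\mathrm{poly}(n,\log(1/\eta))$. Each is either zero or at least $2^{-\mathrm{poly}(n)}$.*

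The next example shows where the exponent 4 comes from.

**Example 1.** Let $N=2$, $Q_1=Q_2=x_1x_2$, $\gamma_1=\gamma_2=1$ and $\kappa>2$. Multiplying the equilibrium equations $x_1^{\kappa-1}=p_1x_2$ and $x_2^{\kappa-1}=p_2x_1$ gives
$$SW=2(p_1p_2)^{1/(\kappa-2)}.$$
This is concave on $\mathcal P$ exactly when $\kappa\ge4$.

Our main structural result says that no graph requires steeper costs than this pair does.

**Theorem 4** (Concavity). *Consider a $(d,\kappa)$-instance with $\kappa>d$. For every $\sigma\ge m/(\kappa-d)$, the function*
$$G_\sigma(\mathbf u)=W_\rho(\mathbf u^{1/\sigma})^{m/d}$$
*is concave and nondecreasing on $\mathbb R_{\ge0}^N$. In particular, $W_\rho^{m/d}$ is concave in $\mathbf p$ if $\kappa\ge\kappa^\star$, and $SW$ is concave in $\mathbf p$ if $\kappa\ge2d$.*

*Proof sketch.* Substitute $\mathbf z=\mathbf x^m$ and $\mathbf u=\mathbf p^{m/(\kappa-d)}$. Condition (3) then bounds $z_i$ by a multiple of a weighted geometric mean of $u_i$ and a concave function of $\mathbf z$. The pairs $(\mathbf u,\mathbf z)$ that satisfy it form a convex set, so the greatest $\mathbf z$ is concave in $\mathbf u$. Finally, $W_\rho^{m/d}$ is a concave nondecreasing function of this $\mathbf z$. ∎

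### 3.2 Hardness Results

The threshold $\kappa^\star$ is also the limit of efficient optimization.

**Theorem 5.** *If $d<\kappa<\kappa^\star$, there are constants $\alpha>1$ and $\Delta$ such that approximating Problem (2) within $\alpha$ is NP-hard, even on $(d,\kappa)$-instances in which every creator has at most $\Delta$ neighbors.*

*Proof sketch.* We reduce from three-dimensional matching. Each triple becomes a group of $d$ creators who depend on one another as in Example 1. Below $\kappa^\star$ such a group has increasing returns, so a nearly optimal platform funds almost every group either fully or negligibly. Further creators represent the elements and reward even coverage. The funded groups must therefore form an almost perfect matching. ∎

For social welfare on general graphs, a standard hypothesis rules out every constant. We state the hypothesis in Appendix A.

**Theorem 6.** *Let $d=2$, $\rho=1$ and $2<\kappa<4$. Under the Small-Set Expansion Hypothesis, approximating Problem (2) within any constant is NP-hard, even with symmetric spillovers and identical costs.*

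When $\kappa\le d$, Observation 2 is no longer available, and a small shortfall in the shares can destroy almost all effort.

**Theorem 7.** *If $1<\kappa\le d$, then for every positive integer $c$, approximating Problem (2) within $2^{N^c}$ is NP-hard. This holds even with identical costs and with $Y_i(\mathbf 0)>0$ for all $i$.*

## 4 Efficient Algorithms for Arbitrary Interaction Graphs

Algorithm 1 maximizes the concave function of Theorem 4. When $\kappa\ge\kappa^\star$, it has $\sigma=1$ and solves Problem (2) itself. Otherwise, Line 2 solves a relaxation with the budget constraint $\sum_ip_i^\sigma\le1$, and Line 3 restores feasibility.

> **Algorithm 1: Concave Relaxation Solver**
>
> **Input:** a $(d,\kappa)$-instance with $\kappa>d$, and $\varepsilon\in(0,1)$.
>
> 1. Set $\sigma=\max\{1,m/(\kappa-d)\}$.
> 2. Use the ellipsoid method to find $\hat{\mathbf u}\in\mathcal P$ with $G_\sigma(\hat{\mathbf u})\ge(1-\varepsilon/4)\sup_{\mathcal P}G_\sigma$.
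> 3. Return $\hat{\mathbf p}=N^{1/\sigma-1}\hat{\mathbf u}^{1/\sigma}$, rounded down with sufficiently small relative error.

**Theorem 8.** *For $\kappa>d$, Algorithm 1 runs in time polynomial in the input length and $\log(1/\varepsilon)$. It returns $\hat{\mathbf p}\in\mathcal P$ with*
$$W_\rho(\hat{\mathbf p})\ge(1-\varepsilon)\,N^{-\max\left\{0,\ \frac d{\kappa-d}-\frac dm\right\}}\,OPT.$$

The exponent vanishes exactly when $\kappa\ge\kappa^\star$. Together with Theorems 5 and 7, this locates both thresholds.

**Corollary 1.** *Suppose P ≠ NP. Problem (2) on $(d,\kappa)$-instances has a PTAS if and only if $\kappa\ge d+\max\{d-1,\rho d\}$, in which case it has an FPTAS. It has a $\mathrm{poly}(N)$-approximation if and only if $\kappa>d$.*

## 5 Efficient Approximation under Bounded Degree

The instances of Theorem 5 have bounded degree. We now show that such instances have a constant-factor approximation.

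OTB's No Spillovers Relaxation evaluates each creator as if everyone else were idle, and solves a multiple-choice knapsack problem. We keep the knapsack step, but evaluate each creator as if *everyone received her share*. Define
$$\phi_i(t)=\overline Q_i(t\mathbf 1).$$
Suppose every creator has at most $\Delta\ge1$ neighbors. For $\mathbf t\ge0$, define its *smoothing* by
$$\tilde t_j=\sum_i(2\Delta)^{-\mathrm{dist}(i,j)}\,t_i .$$
Distances are taken in the interaction graph, and an infinite distance contributes zero.

> **Algorithm 2: Uniform Share Relaxation Solver**
>
> **Input:** a $(d,\kappa)$-instance with $\kappa>d$ and maximum degree at most $\Delta$.
>
> 1. Within a factor 2, maximize $\mu_\rho(\phi_1(t_1),\dots,\phi_N(t_N))$ over nonnegative multiples $t_i$ of $1/N$ with $\sum_it_i\le3$.
> 2. Return $\hat{\mathbf p}=\tilde{\mathbf t}/6$.

**Theorem 9.** *Let $\kappa>d$ and $C=\kappa(d-1)/(\kappa-d)^2$. On instances of maximum degree at most $\Delta$, Algorithm 2 is a $2\cdot6^s(2\Delta)^{2C}$-approximation for Problem (2).*

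*Proof sketch.* When $\kappa>d$, proportional changes in effort shrink as they travel through the graph. Cutting all shares at distance $h$ from $i$ by a factor $(2\Delta)^h$, simultaneously for all $h$, reduces $i$'s quality by at most a factor $(2\Delta)^C$. We use this once to compare the optimum with the relaxation, and once to compare the relaxation with the output. ∎

## 6 Discussion and Future Work

With graph-based spillovers and power costs, social welfare can be optimized on every network once costs are at least quartic. For $3\le\kappa<4$, the Nash and egalitarian objectives have an FPTAS, while social welfare has no PTAS unless P = NP. In this range, asking for balanced quality makes the platform's problem easier.

Some questions remain. Between the two thresholds, we have not determined the best ratio on general graphs: our upper bound is polynomial, and our lower bounds exclude only constants. Our qualities are polynomial and linear in own effort, so OTB's scaling-law example is not covered. Finally, Remark 1 extends concavity to mixtures of powers, but we do not classify all convex cost functions.

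## A Proofs Omitted From Section 3

When $\kappa>d$, write $\lambda=(d-1)/(\kappa-1)\in(0,1)$.

### Proof of Lemma 1

The iterates $T^t(\mathbf 1)$ decrease and dominate $\overline{\mathbf x}=\overline{\mathbf x}(\mathbf p)$. The support of $T(\mathbf x)$ depends only on the support of $\mathbf x$. Hence the supports stabilize within $N$ steps at a set $S$, which can be found by inspecting monomials. We have $\overline{\mathbf x}\le\mathbf 1_S$, and $p_iY_i(\mathbf 1_S)>0$ for every $i\in S$. If $S$ is empty, all qualities are zero. Otherwise, put
$$b=\min\Big\{1,\ \min_{i\in S}\big(p_iY_i(\mathbf 1_S)/\gamma_i\big)^{1/(\kappa-d)}\Big\}\ge2^{-\mathrm{poly}(n)}.$$
By (1), $\mathbf p$ sustains $b\mathbf 1_S$. Thus $b\mathbf 1_S\le\overline{\mathbf x}\le\mathbf 1_S$, and $\overline Q_i(\mathbf p)\ge b^dY_i(\mathbf 1_S)$ for $i\in S$. This proves the second claim.

For $K\ge1$, inequality (1) shows that $\mathbf x\le K\mathbf y$ implies $T(\mathbf x)\le K^\lambda T(\mathbf y)$. Therefore
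$$\overline{\mathbf x}\le T^t(\mathbf 1_S)\le b^{-\lambda^t}\,\overline{\mathbf x}.$$
Round each iterate upward by a factor of at most $1+\eta'$, without exceeding one. This multiplies the upper bound by at most $(1+\eta')^{1/(1-\lambda)}$. All nonzero entries stay in $[b,1]$, so polynomially many iterations and bits give the required accuracy. By (1), a factor $K$ in the efforts changes each quality by a factor of at most $K^d$. ∎

### Proof of Theorem 4

We use three standard facts about functions of nonnegative variables.

- A monomial whose exponents are nonnegative and sum to at most one is concave.
- Weighted power means of order at most one are concave and nondecreasing.
- A concave nondecreasing function of concave functions is concave.

Put $\tau=m/(\kappa-d)$, $\mathbf z=\mathbf x^m$ and $\mathbf u=\mathbf p^\tau$.

**Step 1 (spillovers).** Define $V_i(\mathbf z)=Y_i(\mathbf z^{1/m})^{m/(d-1)}$. Write $Y_i(\mathbf x)=\sum_{\mathbf k}a_{\mathbf k}\prod_jx_j^{k_j}$, and let $r=(d-1)/m\in(0,1]$. Then
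$$V_i(\mathbf z)=\Big(\sum_{\mathbf k}a_{\mathbf k}\,f_{\mathbf k}(\mathbf z)^r\Big)^{1/r},\qquad f_{\mathbf k}(\mathbf z)=\prod_jz_j^{k_j/(d-1)}.$$
Each $f_{\mathbf k}$ is concave, because $\sum_jk_j\le d-1$. Hence $V_i$ is concave and nondecreasing.

**Step 2 (equilibrium).** Raising (3) to the power $m/(\kappa-1)$ gives the equivalent condition
$$\gamma_i^{m/(\kappa-1)}z_i\le u_i^{1-\lambda}\,V_i(\mathbf z)^\lambda\qquad\text{for every }i.\tag{4}$$
The right side is jointly concave in $(\mathbf u,\mathbf z)$. So the set $\mathcal K$ of pairs in $\mathbb R_{\ge0}^N\times[0,1]^N$ satisfying (4) is convex.

By Observation 1, $\overline{\mathbf z}(\mathbf u)=\overline{\mathbf x}(\mathbf u^{1/\tau})^m$ is the greatest $\mathbf z$ with $(\mathbf u,\mathbf z)\in\mathcal K$. Taking a convex combination of $(\mathbf u,\overline{\mathbf z}(\mathbf u))$ and $(\mathbf u',\overline{\mathbf z}(\mathbf u'))$ therefore gives
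$$\overline{\mathbf z}\big(t\mathbf u+(1-t)\mathbf u'\big)\ge t\,\overline{\mathbf z}(\mathbf u)+(1-t)\,\overline{\mathbf z}(\mathbf u')\qquad(0\le t\le1).$$
Thus every coordinate of $\overline{\mathbf z}$ is concave. It is also nondecreasing, by Observation 1.

**Step 3 (welfare).** The function $Q_i^{m/d}=z_i^{1/d}V_i(\mathbf z)^{(d-1)/d}$ is concave and nondecreasing in $\mathbf z$. Moreover,
$$W_\rho^{m/d}=\mu_{\rho d/m}\big(\overline Q_1^{\,m/d},\dots,\overline Q_N^{\,m/d}\big),$$
and $\rho d/m\le1$. Hence $G_\tau$ is concave and nondecreasing. For $\sigma\ge\tau$, so is $G_\sigma(\mathbf u)=G_\tau(\mathbf u^{\tau/\sigma})$.

If $\kappa\ge\kappa^\star$, then $\tau\le1$ and we may take $\sigma=1$. If $\rho=1$, then $m=d$, which gives the claim about $SW$. ∎

**Remark 1.** The function $W_\rho^{m/d}$ remains concave in $\mathbf p$ if each $c_i$ is any finite positive combination of powers with exponents at least $\kappa^\star$. To see this, run the proof with $\kappa=\kappa^\star$. Condition (3) becomes $c_i'(x_i)\le p_iY_i(\mathbf x)$, and the left side of (4) becomes $c_i'(z_i^{1/m})^{m/(\kappa^\star-1)}$. This is a weighted $\ell_{(\kappa^\star-1)/m}$ norm of powers of $z_i$ with exponents at least one. It is therefore convex, and so is $\mathcal K$.

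### Proof of Theorem 5

We use the hardness of bounded three-dimensional matching with perfect completeness (Petrank 1994). The input is a set $E$ of $3k$ elements and a family $\mathcal T$ of three-element subsets, with each element in at most $D$ triples. For some constants $D\ge2$ and $\varepsilon_0>0$, it is NP-hard to distinguish the following cases.

- **Yes:** $\mathcal T$ contains $k$ disjoint triples.
- **No:** every disjoint subfamily of $\mathcal T$ has at most $(1-\varepsilon_0)k$ triples.

We may assume $k\le|\mathcal T|\le Dk$. By Lemma 1, the welfare of an algorithm's output can be estimated accurately. It therefore suffices to create a constant multiplicative gap in $OPT$.

**Construction.** For a number $B\ge1$ specified below, write $P_i=Bp_i$, so that the budget is $\sum_iP_i\le B$. For each triple $v$, create a *cell* $I_v$ of $d$ creators with
$$Y_i=\prod_{j\in I_v\setminus\{i\}}x_j,\qquad\gamma_i=\frac1{dB}.$$
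All members of the cell have quality $\Pi_v=\prod_{j\in I_v}x_j$. Define
$$w_v=\frac1d\sum_{i\in I_v}Y_i,\qquad t_v=\sum_{i\in I_v}P_i,\qquad y_v=\min\{1,t_v\},\qquad s_0=\frac{d-1}{\kappa-d}.$$
We need two lemmas, whose proofs follow this one.

**Lemma 2.** *Every sustained profile has $\Pi_v\le y_v^s$ and $w_v\le y_v^{s_0}$. If $t_v\le1$ is split equally in the cell, then the efforts $x_i=t_v^{1/(\kappa-d)}$ satisfy (3) in the cell and attain both bounds.*

**Lemma 3.** *Let $a>1$ and $b>0$, and let $g:[0,D]\to\mathbb R$ be continuous and strictly concave. There is $\varepsilon\in(0,1)$ with the following property. For every No instance and every $\mathbf y\in[0,1]^{\mathcal T}$ with*
$$\sum_vy_v\le(1+\varepsilon)k\qquad\text{and}\qquad\sum_vy_v^a\ge(1-\varepsilon)k,$$
*we have $\sum_{e\in E}g\big(\sum_{v\ni e}y_v^b\big)\le3k\,(g(1)-\varepsilon)$.*

Write $\omega_e=\sum_{v\ni e}y_v^{s_0}$. We complete the construction according to which term defines $m$.

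**Case 1: $\rho>(d-1)/d$.** Here $m=\rho d$, so $\kappa<\kappa^\star$ means $\rho s>1$. Put
$$\beta=\frac\rho{\kappa-1}\le1,\qquad g(y)=(1+y)^\rho-\frac\beta{1+y}.$$
The function $g$ is increasing and strictly concave. Take $\varepsilon$ from Lemma 3 with $a=\rho s$ and $b=s_0$. Choose a rational constant $\nu>0$ such that $\delta=\nu^\rho/d$ is rational, $\nu(1+D)\le1$, and $3\delta(1+D)\le\varepsilon$.

Set $B=k+3k\beta\delta/2$. For each element $e$, add one creator with
$$Y_e=\nu Z_e,\qquad Z_e=1+\sum_{v\ni e}w_v,\qquad\gamma_e=\nu\beta\delta/B.$$
Her condition (3) reads $P_e\ge\beta\delta x_e^{\kappa-1}/Z_e$. We have $W_\rho=(d\Phi/N)^{1/\rho}$, where
$$\Phi=\sum_v\Pi_v^\rho+\delta\sum_e(x_eZ_e)^\rho$$
is evaluated at the greatest equilibrium.

*Yes case.* Give each cell of a perfect matching $t_v=1$, split equally, and set $P_e=\beta\delta/2$. This uses exactly the budget. It sustains full effort in those cells and by all element creators, with zero effort elsewhere and $Z_e=2$. By Observation 1,
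$$\Phi\ge\Phi^\star:=k+3k\delta2^\rho=B+3k\delta g(1).$$

*No case.* Fix feasible shares. For $Z\ge1$, the function $x\mapsto(xZ)^\rho-\beta x^{\kappa-1}/Z$ is nondecreasing on $[0,1]$. Indeed, its derivative is $\rho(x^{\rho-1}Z^\rho-x^{\kappa-2}/Z)$, which is nonnegative since $\rho\le1$ and $\kappa>2$. Using (3) and Lemma 2, we obtain
$$\delta(x_eZ_e)^\rho\le P_e+\delta g(Z_e-1)\le P_e+\delta g(\omega_e).$$
Also $\Pi_v^\rho\le y_v^{\rho s}\le t_v$. Summing these bounds gives
$$\Phi\le B+\delta\sum_eg(\omega_e).\tag{5}$$
Suppose that $\Phi>\Phi^\star-3k\delta\varepsilon$. Then $\Phi\ge k$, and so
$$\sum_vy_v^{\rho s}\ge\Phi-3k\delta(1+D)\ge(1-\varepsilon)k.$$
We also have $\sum_vy_v\le B\le(1+\varepsilon)k$. Lemma 3 and (5) now give $\Phi\le\Phi^\star-3k\delta\varepsilon$, a contradiction. Since $\Phi^\star/k$ is a constant, the gap is a constant factor.

**Case 2: $\rho\le\rho_0:=(d-1)/d$.** Here $m=d-1$, so $\kappa<\kappa^\star$ means $s_0>1$. Take $\varepsilon$ from Lemma 3 with $a=b=s_0$ and $g(y)=y^{\rho_0}$. Choose a rational constant $\nu>0$, and then an integer constant $R$, such that
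$$\nu\le\min\Big\{\frac1D,\ \Big(\frac\varepsilon{2D}\Big)^s\Big\},\qquad\frac{dD}{3R}\le\frac\varepsilon4\,\nu^{\rho_0}.$$
Set $B=(1+\varepsilon)k$. For each element $e$, add $R$ creators $i$ with
$$Y_i=\nu\sum_{v\ni e}w_v,\qquad\gamma_i=\frac{\nu\varepsilon}{6RB}.$$

*Yes case.* Give the cells of a perfect matching $t_v=1$ and the other cells $t_v=\varepsilon/(2D)$, always split equally. Give each element creator $P_i=\varepsilon/(6R)$. The total is at most $B$. With the cell efforts of Lemma 2, every cell creator has quality at least $\nu$. Every element creator has $Y_i\ge\nu$, so her full effort is sustained. Hence $OPT\ge\nu$.

*No case.* Fix feasible shares. By Lemma 2, each creator of element $e$ has quality at most $\nu\omega_e$. We claim that
$$\frac1{3k}\sum_e\omega_e^{\rho_0}\le1-\frac\varepsilon2.$$
If $\sum_vy_v^{s_0}\ge(1-\varepsilon)k$, this follows from Lemma 3. Otherwise the average of $\omega_e$ is below $1-\varepsilon$, and the claim follows from Jensen's inequality and $\rho_0\ge1/2$.

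There are at most $dDk$ cell creators, each of quality at most one, and $N\ge3kR$. Therefore
$$W_{\rho_0}^{\rho_0}\le\frac{dD}{3R}+\Big(1-\frac\varepsilon2\Big)\nu^{\rho_0}\le\Big(1-\frac\varepsilon4\Big)\nu^{\rho_0}.$$
Since $W_\rho\le W_{\rho_0}$, we get $OPT\le(1-\varepsilon/4)\nu$.

In both cases the construction is a $(d,\kappa)$-instance with $O(k)$ creators and constant maximum degree. ∎

**Proof of Lemma 2.** In a cell, (3) reads $x_i^{\kappa-1}\le dP_iY_i$. Let $r$ be the power mean of order $\kappa$ of the cell's efforts. Multiplying by $x_i$ and summing gives $r^\kappa\le t_v\Pi_v$. The power mean inequality gives $\Pi_v\le r^d$. Since also $r\le1$, we conclude that $r\le y_v^{1/(\kappa-d)}$ and $\Pi_v\le y_v^s$.

By the AM–GM inequality, $Y_i\le\frac1{d-1}\sum_{j\in I_v\setminus\{i\}}x_j^{d-1}$. Hence
$$w_v\le\frac1d\sum_{j\in I_v}x_j^{d-1}\le r^{d-1}\le y_v^{s_0}.$$
The last assertion follows by substitution. ∎

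**Proof of Lemma 3.** Here $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$, uniformly over all instances and all admissible $\mathbf y$.

The hypotheses give $\sum_v(y_v-y_v^a)\le2\varepsilon k$. Thus all but $2\sqrt\varepsilon\,k$ triples have $y_v-y_v^a\le\sqrt\varepsilon$. The function $y-y^a$ is continuous and is positive on $(0,1)$, so these $y_v$ are within $o(1)$ of $\{0,1\}$. Rounding all entries to the nearest integer therefore changes $\mathbf y$ by $o(1)k$ in $\ell_1$ norm. Since $|\sum_vy_v-k|\le\varepsilon k$, changing a further $o(1)k$ entries gives $\mathbf y'\in\{0,1\}^{\mathcal T}$ with exactly $k$ ones and $\|\mathbf y-\mathbf y'\|_1=o(1)k$.

Each triple has three elements. By Markov's inequality, all but $o(1)k$ elements have $\sum_{v\ni e}|y_v-y_v'|=o(1)$. Put $n_e=\sum_{v\ni e}y_v'$. The functions $g$ and $y\mapsto y^b$ are bounded and uniformly continuous on their domains, and each element is in at most $D$ triples. Hence
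$$\sum_eg\Big(\sum_{v\ni e}y_v^b\Big)=\sum_eg(n_e)+o(1)k.$$

Let $u$ be the number of elements with $n_e=0$. Since $\sum_en_e=3k$, we have $u=\sum_e\max\{n_e-1,0\}$. Deleting at most $u$ of the $k$ selected triples therefore leaves a disjoint family. So $u\ge\varepsilon_0k$.

Let $\ell$ be a supporting line of $g$ at 1. By strict concavity, $\zeta=\ell(0)-g(0)$ is positive. Thus
$$\sum_eg(n_e)\le\sum_e\ell(n_e)-\zeta u\le3kg(1)-\zeta\varepsilon_0k.$$
The lemma follows for sufficiently small $\varepsilon$. ∎

### Proof of Theorem 6

Let $A$ be the adjacency matrix of a regular graph on $N$ vertices, divided by the degree. The Small-Set Expansion Hypothesis (Raghavendra and Steurer 2010) states that for every $\eta>0$ there is $\delta>0$ such that, with $k=\delta N$, the following cases are NP-hard to distinguish.

- **Yes:** some set $S$ of $k$ vertices has $\mathbf 1_S^\top A\mathbf 1_S\ge(1-\eta)k$.
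- **No:** every set $S$ of $k$ vertices has $\mathbf 1_S^\top A\mathbf 1_S\le\eta k$.

We may take $\eta\le1/4$ and $k\ge2$.

**Construction.** Set $Y_i=(A\mathbf x)_i$ and $\gamma_i=1/k$, and write $P_i=kp_i$. Then $SW=\mathbf x^\top A\mathbf x$, the budget is $\sum_iP_i\le k$, and (3) reads $x_i^{\kappa-1}\le P_i(A\mathbf x)_i$.

**Yes case.** Repeatedly delete from $S$ a vertex $i$ with $(A\mathbf 1_S)_i<1/4$. Each deletion lowers $\mathbf 1_S^\top A\mathbf 1_S$ by less than $1/2$. The remaining set $S'$ therefore has $\mathbf 1_{S'}^\top A\mathbf 1_{S'}\ge k/4$. The choice $\mathbf P=\mathbf 1_{S'}$ sustains $b\mathbf 1_{S'}$, where $b=4^{-1/(\kappa-2)}$. So social welfare at least $b^2k/4$ is attainable.

**No case.** Let $\mathbf x$ be sustained by feasible shares, and put $r=\max\{1,\kappa-2\}\in[1,2)$. Then $x_i^{r+1}\le x_i^{\kappa-1}\le P_i(A\mathbf x)_i$. The matrix $A$ is doubly stochastic, so $\|A\mathbf x\|_r\le\|\mathbf x\|_r$. By Hölder's inequality,
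$$\sum_ix_i^r\le\Big(\sum_iP_i\Big)^{\frac r{r+1}}\Big(\sum_i(A\mathbf x)_i^r\Big)^{\frac1{r+1}}\le k^{\frac r{r+1}}\Big(\sum_ix_i^r\Big)^{\frac1{r+1}}.$$
Hence $\|\mathbf x\|_2^2\le\sum_ix_i^r\le k$.

Fix $\theta\in(0,1)$ and let $U=\{i:x_i\ge\theta\}$, so that $|U|\le k\theta^{-2}$. We claim that $\mathbf 1_U^\top A\mathbf 1_U\le2\theta^{-4}\eta k$. If $|U|\le k$, extend $U$ to a set of size $k$. Otherwise, average over the $k$-subsets of $U$. A random such subset contains any given pair with probability at least $k^2/(2|U|^2)\ge\theta^4/2$, which proves the claim.

Let $\mathbf x'$ equal $\mathbf x$ on $U$ and zero elsewhere. Then $\|\mathbf x-\mathbf x'\|_2^2\le\theta^{2-r}k$, and
$$\mathbf x^\top A\mathbf x=\mathbf x'^\top A\mathbf x'+(\mathbf x-\mathbf x')^\top A(\mathbf x+\mathbf x')\le\big(2\theta^{-4}\eta+2\theta^{1-r/2}\big)k.$$
Choosing first $\theta$ and then $\eta$ makes this an arbitrarily small fraction of $b^2k/4$. By Lemma 1, a constant-factor approximation would distinguish the two cases. ∎

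### Proof of Theorem 7

We reduce from deciding whether a graph on $N$ vertices has a clique of size $k$, where $3\le k\le N$. By adding a vertex and increasing $k$ by one, we may assume that some vertex is adjacent to all others. Let $A$ be the 0–1 adjacency matrix. The theorem of Motzkin and Straus (1965) states that if the largest clique has size $\omega$, then
$$\mathbf v^\top A\mathbf v\le(1-1/\omega)\Big(\sum_iv_i\Big)^2\qquad\text{for all }\mathbf v\ge0.$$

**Construction.** Put
$$\eta=\frac1{2k(k-1)},\qquad\gamma=1-\frac1k-\eta=1-\frac1{k-1}+\eta,\qquad\xi=2^{-N^{c+1}}.$$
Set $Y_i=\frac1N\big(\xi+\sum_jA_{ij}x_j^{d-1}\big)$ and $\gamma_i=\gamma/N$. For $\mathbf p\in\mathcal P$, let $X(\mathbf p)$ be the value of the linear program
$$\max\Big\{\sum_iv_i\ :\ \mathbf v\in[0,1]^N,\ \ \gamma v_i\le p_i\big(\xi+(A\mathbf v)_i\big)\text{ for all }i\Big\}.$$
Since $\kappa\le d$, the vector $\mathbf v=\overline{\mathbf x}(\mathbf p)^{d-1}$ is feasible for this program. Therefore
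$$W_\rho(\mathbf p)\le\max_i\overline Q_i(\mathbf p)\le\frac{\xi+X(\mathbf p)}N.\tag{6}$$

**No clique of size $k$.** Take an optimal $\mathbf v$ and write $X=X(\mathbf p)$. Its constraints give $\sqrt\gamma\,v_i\le\sqrt{p_i}\sqrt{v_i(\xi+(A\mathbf v)_i)}$. The Cauchy–Schwarz inequality and the Motzkin–Straus theorem yield
$$\gamma X^2\le\xi X+\mathbf v^\top A\mathbf v\le\xi X+\Big(1-\frac1{k-1}\Big)X^2.$$
Thus $X(\mathbf p)\le\xi/\eta$ for every $\mathbf p\in\mathcal P$.

**A clique of size $k$.** Choose such a clique containing the universal vertex. Give each member the share $\gamma/(k-1)$, for a total of at most $1-\eta$. Give everyone else $\eta/N$. These shares sustain effort 1 in the clique and effort $b=(\eta/N)^{1/(\kappa-1)}$ outside it. Every quality is then at least $b/N$, so $OPT\ge b/N$.

By (6), the output $\mathbf p$ of a $2^{N^c}$-approximation has $X(\mathbf p)\ge2^{-N^c}b-\xi$. Since $b$ and $\eta$ are at least inverse polynomial in $N$, this exceeds $\xi/\eta$ for large $N$. Solving the linear program for the output therefore decides whether the clique exists. ∎

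## B Proofs Omitted From Section 4

### Proof of Theorem 8

**Step 1 (feasibility).** Let $\mathbf p'=N^{1/\sigma-1}\hat{\mathbf u}^{1/\sigma}$ be the output before rounding. Since $\sigma\ge1$, Jensen's inequality gives $\sum_i\hat u_i^{1/\sigma}\le N^{1-1/\sigma}$. Hence $\mathbf p'\in\mathcal P$.

**Step 2 (welfare).** If $\mathbf p\in\mathcal P$, then $\mathbf p^\sigma\in\mathcal P$. Thus $\sup_{\mathcal P}G_\sigma\ge OPT^{m/d}$. By Theorem 4, $G_\sigma$ is concave, and it is nonnegative. So
$$W_\rho(\mathbf p')^{m/d}=G_\sigma(N^{1-\sigma}\hat{\mathbf u})\ge N^{1-\sigma}G_\sigma(\hat{\mathbf u})\ge(1-\varepsilon/4)\,N^{1-\sigma}\,OPT^{m/d}.$$
Raise this to the power $d/m\le2$, and note that
$$(\sigma-1)\frac dm=\max\Big\{0,\ \frac d{\kappa-d}-\frac dm\Big\}.$$
This gives the claimed bound for $\mathbf p'$, with $1-\varepsilon/2$ in place of $1-\varepsilon$. By Observation 2, rounding down with relative error at most $\varepsilon/(2\max\{1,s\})$ loses at most another factor $1-\varepsilon/2$.

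**Step 3 (running time).** We use the following consequence of the ellipsoid method. Given an oracle that evaluates a concave function $G:\mathcal P\to[0,1]$ at rational points to any requested additive accuracy, one can find a rational point of $\mathcal P$ whose value is within $\delta$ of $\sup G$, in oracle time $\mathrm{poly}(N,\log(1/\delta))$. This is the reduction from weak optimization to weak membership (Grötschel, Lovász and Schrijver 1988, §4.3), applied to $\{(\mathbf u,t):\mathbf u\in\mathcal P,\ -1\le t\le G(\mathbf u)\}$, which contains a known ball.

To evaluate $G_\sigma(\mathbf u)$, approximate $\mathbf u^{1/\sigma}$ with small relative error and apply Lemma 1. Observation 2 controls the effect of this error.

It remains to turn additive accuracy into relative accuracy. By Observations 1 and 2, $W_\rho(\mathbf 1/N)\ge N^{-s}OPT$. If $W_\rho(\mathbf 1/N)=0$, which Lemma 1 detects, then $OPT=0$ and any output is optimal. Otherwise, Lemma 1 gives
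$$\sup_{\mathcal P}G_\sigma\ge W_\rho(\mathbf 1/N)^{m/d}\ge2^{-\mathrm{poly}(n)},$$
where $n$ is the input length. Taking $\delta=\varepsilon\,2^{-\mathrm{poly}(n)}$ implements Line 2 in the stated time. ∎

## C Proofs Omitted From Section 5

### Proof of Theorem 9

Put $L=2\Delta$. The proof rests on the following lemma, proved afterward.

**Lemma 4.** *Fix a creator $i$ and shares $\mathbf p,\mathbf p'\ge0$. If $p_j'\ge L^{-\mathrm{dist}(i,j)}p_j$ for all $j$, then $\overline Q_i(\mathbf p')\ge L^{-C}\,\overline Q_i(\mathbf p)$.*

**Step 1 (feasibility).** At most $\Delta^h$ creators lie at distance $h$ from a given creator. Smoothing therefore at most doubles the sum of a vector, and $\hat{\mathbf p}=\tilde{\mathbf t}/6$ belongs to $\mathcal P$.

**Step 2 (the value of the relaxation).** Take any $\mathbf p\in\mathcal P$ and set $t_i=\lceil N\tilde p_i\rceil/N$. Then $\sum_it_i\le3$. Also, $t_i\ge L^{-\mathrm{dist}(i,j)}p_j$ for all $i$ and $j$. Lemma 4, with $\mathbf p'=t_i\mathbf 1$, gives $\phi_i(t_i)\ge L^{-C}\overline Q_i(\mathbf p)$. Power means are monotone and homogeneous, so the optimum in Line 1 is at least $L^{-C}OPT$.

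**Step 3 (the value of the output).** Now let $\mathbf t$ be the vector found in Line 1. We have $\tilde t_j\ge L^{-\mathrm{dist}(i,j)}t_i$ for all $i$ and $j$. Apply Lemma 4 with $\mathbf p=t_i\mathbf 1$ and $\mathbf p'=\tilde{\mathbf t}$. Together with Observation 2, it gives
$$\overline Q_i(\hat{\mathbf p})\ge6^{-s}\,\overline Q_i(\tilde{\mathbf t})\ge6^{-s}L^{-C}\phi_i(t_i).$$
Hence $W_\rho(\hat{\mathbf p})\ge\frac12\,6^{-s}L^{-2C}\,OPT$.

**Step 4 (running time).** Lemma 1 approximates the $O(N^2)$ values $\phi_i(t_i)$ with small relative error. Depending on $\rho$, Line 1 optimizes a sum of powers, a product or a minimum, with one term for each creator. Dynamic programming over the creators and the $3N+1$ budget levels solves this within a factor 2 in polynomial time. ∎

**Proof of Lemma 4.** Write $h_j=\mathrm{dist}(i,j)$ and $\mathbf x=\overline{\mathbf x}(\mathbf p)$. Put $a=(d-1)/(\kappa-d)$, so that $(d-1)(1+a)=(\kappa-1)a$. Define
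$$x_j'=L^{-(h_j+a)/(\kappa-d)}\,x_j$$
in the component of $i$, and $x_j'=0$ elsewhere.

Let $j$ be in this component. Every variable of $Y_j$ belongs to a creator at distance at most $h_j+1$ from $i$. By (1),
$$Y_j(\mathbf x')\ge L^{-(d-1)(h_j+1+a)/(\kappa-d)}\,Y_j(\mathbf x).\tag{7}$$
By the choice of $a$, we have $(\kappa-d)h_j+(d-1)(h_j+1+a)=(\kappa-1)(h_j+a)$. Consequently,
$$p_j'Y_j(\mathbf x')\ge L^{-(\kappa-1)(h_j+a)/(\kappa-d)}\,p_jY_j(\mathbf x)\ge\gamma_j(x_j')^{\kappa-1}.$$
So $\mathbf p'$ sustains $\mathbf x'$. Observation 1 and inequality (7), applied at $h_i=0$, now give
$$\overline Q_i(\mathbf p')\ge x_i'\,Y_i(\mathbf x')\ge L^{-\kappa a/(\kappa-d)}\,Q_i(\mathbf x)=L^{-C}\,\overline Q_i(\mathbf p).\qquad∎$$
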